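# Sharp thresholds for Turing patterns and stochastic waves in a model with passive transport and unbiased multistate motors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-dimensional Gierer–Meinhardt model of synaptogenesis in which the activator diffuses and the inhibitor is carried by molecular motors. Earlier work gave the motor two states. We ask which patterns become possible when it has any finite number of states. We assume that transport is unbiased, that the inhibitor is produced in the stationary distribution of the motor and degraded equally in all states, and that the well-mixed steady state is stable and self-activating. Within linear stability theory and the linear noise approximation for the activator, the answer has four parts. No motor produces a wave instability. In the continuum, reversible switching cannot lower the Turing threshold for the ratio of inhibitor to activator range, but irreversible switching can, and we find the optimal threshold. The onset of stochastic Turing patterns depends on the motor only through its mean square range. Finally, some motor produces stochastic waves if and only if the well-mixed kinetics has quasi-cycles. This excludes stochastic waves whenever the inhibitor turns over at least four times as fast as the activator, and the constant four is sharp.

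## 1 Introduction

Turing [1] showed that diffusion can destabilize a uniform chemical state. Gierer and Meinhardt [2] identified a common cause, namely a short-range activator held in check by a long-range inhibitor. For two diffusing species the instability is always stationary, and it requires a separation of ranges that is often hard to achieve [3]. Intrinsic noise can sustain order even when the uniform state is stable. Depending on where the power spectrum peaks, one speaks of quasi-cycles [4], stochastic Turing patterns [5, 6] or stochastic waves [7].

To model the spacing of synapses in *C. elegans*, Brooks and Bressloff [8] replaced the diffusing inhibitor by one that switches between anterograde and retrograde motor transport. Kim and Bressloff [9] studied a stochastic lattice version. For this two-state motor they excluded Turing–Hopf bifurcations, derived a local criterion for stochastic Turing patterns, and observed numerically that the spectrum peaks at zero temporal frequency. They also pointed out that the real motor complexes pause between runs [10].

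Each added motor state adds an equation, so these conclusions need not persist. Persistent random walks were introduced into Turing theory in [11, 12], and in hyperbolic reaction–diffusion systems a single inertial species can cause a wave instability [13]. On the other hand, for a Brusselator with short memory in the inhibitor's motion, a first-order expansion leaves the Hopf instability at zero wavenumber [14]. Stochastic patterns have also been studied under subdiffusion [15]. These works treat particular families of transport laws.

Here we ask what an arbitrary motor can do. We allow every unbiased finite-state switching scheme, under the assumptions on production, degradation and kinetics in section 2. Let $R$ be the squared ratio of the inhibitor's range to the activator's range, and let $\mu_1,\mu_2$ be the degradation rates of activator and inhibitor. In the absence of basal production our results read as follows, where $c>0$ measures the relative strength of inhibitor noise.

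| | Stationary | Oscillatory |
|---|---|---|
| Linear instability | In the continuum: for some motor iff $R>1.948\ldots$; for some reversible motor iff $R>3+2\sqrt2$ | For no motor |
| Peak at nonzero wavenumber in the activator spectrum of a stable state | For any given motor, iff $R>\frac{1+4c}{4+6c}$ | For some motor and some $c$ iff $\mu_2<4\mu_1$ |

The theorems also cover basal production. The stochastic waves of [7] were found near a deterministic wave instability, in a model with nonlocal reactions. Ours occur with local reactions, in a class of models that has no wave instability. The experimentally motivated rates used in [9] satisfy $\mu_2=4\mu_1$, and so lie exactly on the boundary.

The paper is organized as follows. Section 2 defines the model and encodes the motor in one scalar function. Section 3 treats deterministic instabilities. Section 4 computes the power spectrum and treats stochastic Turing patterns and waves. Section 5 discusses the results, and the appendix contains the longer constructions.

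## 2 Microscopic model with multistate motor transport

Consider compartments $n\in\mathbb Z$, each of volume $\Omega$. An activator molecule hops to each neighbor at rate $D>0$. An inhibitor molecule has an internal state $j\in\{1,\dots,m\}$, which follows an irreducible Markov chain with generator $Q$ and stationary distribution $\pi$. In state $j$ it hops to the right and left at rates $\kappa_j^\pm\ge0$.

Let $u$ and $h_j$ be the local concentrations, and let $h=\sum_jh_j$. Molecules of the two species are produced one at a time, at rates per unit volume
$$f(u,h)=\beta_1+\rho_1u^2/h,\qquad g(u)=\beta_2+\rho_2u^2,$$
where $\beta_1,\beta_2\ge0$ and $\rho_1,\rho_2>0$. A new inhibitor molecule is placed in state $j$ with probability $\pi_j$. The activator is degraded at rate $\mu_1>0$, and the inhibitor at rate $\mu_2>0$ in every state.

The corresponding continuum model on the line is
$$
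\begin{aligned}
\partial_tu&=D\partial_x^2u+f(u,h)-\mu_1u,\\
\partial_th_j&=D_j\partial_x^2h_j-v_j\partial_xh_j+\sum_{j'}Q_{j'j}h_{j'}+\pi_jg(u)-\mu_2h_j,
\end{aligned}\tag{2.1}
$$
with velocities $v_j\in\mathbb R$ and diffusivities $D_j\ge0$.

Let $X_t$ be the displacement of one inhibitor molecule whose initial state has law $\pi$, ignoring degradation. The process $X$ has stationary increments. We assume that it is *unbiased*: $X_t$ and $-X_t$ have the same law for every $t$. Any such scheme will be called a *motor*. It is *reversible* if $\pi_jQ_{jj'}=\pi_{j'}Q_{j'j}$ for all $j,j'$.

The motor of [8, 9] has two states, with velocities $\pm v$ and switching rate $\alpha$. Unless stated otherwise, our results hold both on the lattice and on the line.

### 2.1 Parameters

Choose the unit of time so that $\mu_2=1$. Fix a positive homogeneous steady state $(u^*,h^*)$, with $h_j^*=\pi_jh^*$. Evaluating derivatives there, set
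$$a=f_u-\mu_1,\qquad b=-f_hg_u,\qquad c=\frac{f_h^2h^*}{bu^*}.$$
We assume throughout that
$$a>0,\qquad \tau:=1-a>0,\qquad p:=b-a>0.\tag{2.2}$$
The first inequality says that the activator is self-activating. The other two say that the well-mixed steady state is stable.

Put $\xi=\rho_1u^*/(\mu_1h^*)$ and $\eta=\rho_2u^{*2}/h^*$. The steady-state equations give $\xi,\eta\in(0,1]$, and differentiation gives $a=(2\xi-1)\mu_1$ and $b=2\xi\eta\mu_1$. Hence
$$a\le\mu_1,\qquad p\le\mu_1.\tag{2.3}$$
If $\beta_1=\beta_2=0$, then $a=p=\mu_1$, $b=2\mu_1$ and $c=\mu_1^2/(2\rho_1)$.

Let $T$ be the lifetime of the inhibitor molecule. It is exponential with mean one and independent of $X$. Define
$$\ell^2=\tfrac12\,\mathbb E X_T^2,\qquad R=\frac{\ell^2}{D/a},\qquad r=\frac ba>1.$$
We call $\ell$ the range of the inhibitor. For a diffusing inhibitor it is the usual diffusion length.

### 2.2 The transport function

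The motor will enter only through
$$H(k,s)=\int_0^\infty e^{-st}\,\mathbb E\cos(kX_t)\,dt,\qquad \theta(k)=H(k,1)=\mathbb E\cos(kX_T).$$
For the two-state motor on the line,
$$H(k,s)=\Big(s+\frac{k^2v^2}{s+2\alpha}\Big)^{-1},\qquad \ell^2=\frac{v^2}{1+2\alpha}.\tag{2.4}$$

The following lemma rests on the positivity of the self-scattering spectrum [16]. Its bound on $\operatorname{Im}H$ is the classical phase bound for positive-real functions [17].

**Lemma 1.** *For every motor, every real $k$, and $s=\sigma+i\omega$ with $\sigma>0$,*
$$0<\operatorname{Re}H\le1/\sigma,\qquad \sigma\,|\operatorname{Im}H|\le|\omega|\operatorname{Re}H.\tag{2.5}$$
*Moreover,*
$$\frac{\theta(k)}{1+\omega^2}\le\operatorname{Re}H(k,1+i\omega)\le(1+\omega^2)\,\theta(k).\tag{2.6}$$

*Proof.* Let $\phi(t)=\mathbb E\cos(kX_{|t|})$. Stationarity and symmetry give $\phi(t-t')=\mathbb E[e^{ikX_t}e^{-ikX_{t'}}]$ for $t,t'\ge0$. Thus $\phi$ is continuous, even and positive definite. By Bochner's theorem, $\phi(t)=\int\cos(\nu t)\,\Lambda(d\nu)$ for a probability measure $\Lambda$. Therefore
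$$H=\int\frac{s}{s^2+\nu^2}\,\Lambda(d\nu)=\int\frac{\sigma(|s|^2+\nu^2)-i\omega(|s|^2-\nu^2)}{|s^2+\nu^2|^2}\,\Lambda(d\nu).\tag{2.7}$$
Together with $|\phi|\le1$, this gives (2.5).

Now let $\sigma=1$, $z=\omega^2$ and $A=1+\nu^2$. The real part of the integrand is $(A+z)/((A-z)^2+4z)$, which equals $1/A$ at $z=0$. Since $A\ge1$, it is at least $1/(A+z)\ge1/(A(1+z))$. It is at most $(1+z)/A$, because
$$(1+z)\big[(A-z)^2+4z\big]-A(A+z)=z\big[(A-z)^2-3(A-z)+4+2z\big]\ge0.$$
Integration gives (2.6). ∎

## 3 Deterministic instabilities of the macroscopic model

### 3.1 Linear stability and the dispersion relation

For a perturbation of wavenumber $k$, define
$$
\begin{array}{lll}
d=2D(1-\cos k),&\psi_j=\kappa_j^+(1-e^{-ik})+\kappa_j^-(1-e^{ik})&\text{on the lattice},\\
d=Dk^2,&\psi_j=ikv_j+D_jk^2&\text{on the line}.
\end{array}
$$
Let $\mathbf A=Q^\top-\operatorname{diag}(\psi_j)$, and let $\mathbf 1$ be the vector of ones. The linearized rate equations are
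$$\frac{d\hat u}{dt}=(a-d)\hat u+f_h\mathbf 1^\top\hat{\mathbf h},\qquad \frac{d\hat{\mathbf h}}{dt}=(\mathbf A-I)\hat{\mathbf h}+g_u\pi\hat u.\tag{3.1}$$

The entries of $e^{t\mathbf A}$ are Fourier transforms of the transition probabilities of one molecule. They are bounded by one, so $\mathbf A$ has no eigenvalue with positive real part. Also $\mathbf 1^\top e^{t\mathbf A}\pi=\mathbb Ee^{-ikX_t}$, so that $H(k,s)=\mathbf 1^\top(sI-\mathbf A)^{-1}\pi$.

Eliminating $\hat{\mathbf h}$, we see that the eigenvalues of (3.1) with $\operatorname{Re}\lambda>-1$ are exactly the zeros of
$$\Delta(k,\lambda)=\lambda-a+d+bH(k,1+\lambda).\tag{3.2}$$

**Theorem 1.** *For every motor and every $k$, each nonreal eigenvalue of (3.1) satisfies $\operatorname{Re}\lambda\le-\tau/2$. The mode $k$ is stable, marginal or unstable according as*
$$\Delta(k,0)=b\theta(k)-a+d$$
*is positive, zero or negative.*

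*Proof.* Since $\tau<1$, we may assume $\operatorname{Re}\lambda>-1$. At a nonreal zero of $\Delta$,
$$b\operatorname{Re}H=a-d-\operatorname{Re}\lambda,\qquad b\,|\operatorname{Im}H|=|\operatorname{Im}\lambda|>0.$$
By (2.5), $1+\operatorname{Re}\lambda\le a-d-\operatorname{Re}\lambda$. This proves the first claim.

For real $s>0$, (2.7) shows that $sH(k,s)$ is nondecreasing. Hence, for $\lambda\ge0$,
$$(1+\lambda)\Delta(k,\lambda)\ge\lambda^2+(\tau+d)\lambda+\Delta(k,0).$$
If $\Delta(k,0)\ge0$ there is no positive zero. If $\Delta(k,0)<0$ there is one, by continuity. ∎

We call the homogeneous state *stable* if $\Delta(k,0)>0$ for all $k$, and *Turing unstable* if $\Delta(k,0)<0$ for some $k$.

### 3.2 The optimal Turing threshold in the continuum model

In this subsection we work on the line. With $q=k^2\ell^2$ and $R>0$, the mode $k$ is unstable precisely when
$$r\theta(k)+q/R<1.\tag{3.3}$$
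For diffusion and for the two-state motor, $\theta=1/(1+q)$. Optimizing over $q$ gives the classical threshold
$$R_{\rm diff}=\big(\sqrt r+\sqrt{r-1}\big)^2.$$

To find the best threshold over all motors, we must minimize $\theta$ at fixed range. The key observation is that the lifetime displacement is distributed as a difference of two conditionally independent copies of one random variable. This allows us to use the Mandelstam–Tamm inequality of quantum mechanics [18], whose short proof we include. Define
$$G(q)=\cos^2\big(\min\{\sqrt q,\pi/2\}\big).$$

**Lemma 2.** *On the line:*

1. *Every motor satisfies $\theta(k)\ge G(k^2\ell^2)$.*
2. *For each $k$ and $\ell>0$ with $|k|\ell\le\pi/2$, this bound is the infimum over motors of range $\ell$.*
3. *Every reversible motor satisfies $\theta(k)\ge1/(1+k^2\ell^2)$.*

*Proof.* Let $T'$ be an independent copy of $T$. Then $|T-T'|$ is also exponential with mean one. By stationarity and symmetry, $X_T-X_{T'}$ has the law of $X_T$.

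Condition on the whole path $X$. The variables $X_T$ and $X_{T'}$ become independent, with a common characteristic function $\chi$ and a common variance $\sigma^2$. Consequently
$$\theta(k)=\mathbb E|\chi(k)|^2,\qquad \ell^2=\mathbb E\sigma^2.$$

If $Y$ is centered with variance $\sigma^2$, the curve $k\mapsto e^{ikY}$ moves on the unit sphere of $L^2$ at speed $\sigma$. Its angular distance from the constant $1$ is thus at most $|k|\sigma$. It follows that $\mathbb E\cos kY\ge\cos k\sigma$ for $|k|\sigma\le\pi/2$, and so $|\chi(k)|^2\ge G(k^2\sigma^2)$.

On $(0,\pi^2/4)$, the derivative $G'(q)=-\sin(2\sqrt q)/(2\sqrt q)$ increases to zero. Hence $G$ is convex, and Jensen's inequality proves part 1. Parts 2 and 3 are proved in appendices A.1 and A.2. ∎

**Theorem 2.** *Consider the model on the line, with the kinetics, $D$ and $R>0$ fixed. Let*
$$R_{\min}=\min\Big\{\frac{y^2}{1-r\cos^2y}\ :\ \arccos(r^{-1/2})<y\le\frac\pi2\Big\}.$$
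*Some motor with range ratio $R$ makes the homogeneous state Turing unstable if and only if $R>R_{\min}$. Some reversible motor does so if and only if $R>R_{\rm diff}$. Moreover, $R_{\min}<R_{\rm diff}$ and $R_{\min}\le\pi^2/4$.*

*Proof.* Taking $y=\pi/2$ gives $R_{\min}\le\pi^2/4$. It follows that $rG(q)+q/R<1$ has a solution $q$ exactly when $R>R_{\min}$, and in that case it has one with $q\le\pi^2/4$. The first claim now follows from (3.3) and parts 1 and 2 of Lemma 2.

The second claim follows from part 3, whose bound is attained by the two-state motor. Finally, $\tan y>y$ gives $G(q)<1/(1+q)$ for $q>0$, so $R_{\min}<R_{\rm diff}$. ∎

Without basal production, $r=2$ and the threshold falls from $5.828\ldots$ to $1.948\ldots$. For large $r$ the gain is unbounded, since $R_{\rm diff}\sim4r$ while $R_{\min}\le\pi^2/4$. The nearly optimal motors of appendix A.1 are shuttles. They run a nearly fixed distance $2\ell$, pause, run back, and pause again.

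Four states already give a strict improvement. Let the motor cycle at rate $\gamma$ through states with velocities $v,v,-v,-v$. Solving the four linear equations for $H(k,1)$ gives
$$\frac1{\theta(k)}=1+k^2v^2\left[1+\gamma+\frac{\gamma^2}{1+\gamma+k^2v^2/(1+2\gamma)}\right]^{-1}.$$
Thus $(1/\theta-1)/k^2$ increases strictly with $k^2$ from its limit $\ell^2$ at $k=0$. The threshold of this motor is therefore below $R_{\rm diff}$.

## 4 Stochastic patterns and waves in the mesoscopic model

### 4.1 Linear noise approximation and power spectrum

Assume that the homogeneous state is stable. As in [9], the system-size expansion gives, for fluctuations scaled by $\sqrt\Omega$, equation (3.1) with added Gaussian white noise. Each reaction contributes to the noise covariance its rate times the outer product of its Fourier-transformed stoichiometric vector.

No reaction changes the numbers of both species, so the activator and inhibitor noises are independent. The activator noise has intensity $2u^*(\mu_1+d)$. Let $\Pi=\operatorname{diag}(\pi_j)$. For the inhibitor, production and degradation contribute $2h^*\Pi$, hopping contributes $2h^*\operatorname{diag}(\pi_j\operatorname{Re}\psi_j)$, and switching contributes $-h^*(Q^\top\Pi+\Pi Q)$. The total is
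$$\mathbf B=h^*\big[(I-\mathbf A)\Pi+\Pi(I-\mathbf A)^\dagger\big].$$
With $\mathbf M=((1+i\omega)I-\mathbf A)^{-1}$, we obtain $\mathbf M\mathbf B\mathbf M^\dagger=h^*(\Pi\mathbf M^\dagger+\mathbf M\Pi)$. Therefore
$$\mathbf 1^\top\mathbf M\mathbf B\mathbf M^\dagger\mathbf 1=2h^*\operatorname{Re}H(k,1+i\omega).$$

Eliminating the inhibitor shows that the power spectrum of the activator is $2u^*S$, where
$$S(k,\omega)=\frac{\mu_1+d+cb\operatorname{Re}H(k,1+i\omega)}{|\Delta(k,i\omega)|^2}.\tag{4.1}$$
On the line we use the continuum limit of this expression, which has the same form. The closed-form critical curve in [9] keeps only the activator's own noise. We keep both sources, but the arguments below also apply to (4.1) with $c=0$.

The function $S$ is continuous and tends to zero as $|\omega|+d\to\infty$, so it attains its maximum. By (2.3),
$$S_0:=S(0,0)=\frac{\mu_1+cb}{p^2}\ge\frac{\mu_1}{p^2}\ge\frac1p.\tag{4.2}$$

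Following [7, 9], we say that there is

- a *stochastic Turing pattern* if $S(k,0)>S_0$ for some $k$;
- a *quasi-cycle* if $S(0,\omega)>S_0$ for some $\omega$;
- a *stochastic wave* if the maximum of $S$ exceeds its maximum over the two axes $k=0$ and $\omega=0$.

### 4.2 Stochastic Turing patterns

In contrast to the deterministic threshold, the stochastic threshold is the same for all motors.

**Theorem 3.** *For any motor with a stable homogeneous state, there is a stochastic Turing pattern if and only if*
$$R>R_{\rm st}:=\frac{a\,(2\mu_1+2cb-p)}{b\,(2\mu_1+c(a+b))}.$$
*If $\beta_1=\beta_2=0$, then $R_{\rm st}=(1+4c)/(4+6c)$.*

*Proof.* Put $\delta=b(1-\theta(k))$, so that $\Delta(k,0)=p+d-\delta$. Expanding gives
$$
\begin{aligned}
\Delta(k,0)^2\,[S_0-S(k,0)]&=(2S_0p-1)d-(2S_0p-c)\delta+S_0(d-\delta)^2\\
&=(2S_0p-c)(rR_{\rm st}d-\delta)+S_0(d-\delta)^2.
\end{aligned}\tag{4.3}
$$
Here $2S_0p-c=(2\mu_1+c(a+b))/p>0$.

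We have $1-\cos kZ\le k^2Z^2/2$ for real $Z$, and $1-\cos kZ\le Z^2(1-\cos k)$ for integer $Z$. In both settings it follows that $\delta\le rRd$. By dominated convergence, $\delta/d\to rR$ as $k\to0$.

If $R\le R_{\rm st}$, then (4.3) is nonnegative for every $k$. If $R>R_{\rm st}$, it is negative for small $k\ne0$. ∎

Thus testing the curvature of $S(k,0)$ at $k=0$, as is done in [9], also settles the global question. For the two-state lattice motor with hopping rate $\kappa_2$, one has $\ell^2=\kappa_2/2+\kappa_2^2/(1+2\alpha)$, and the critical curve is $D=a\ell^2/R_{\rm st}$. Its positive limit as $\alpha\to\infty$, a feature noted in [9], comes from the randomness of the individual hops.

### 4.3 Stochastic waves

Since $H(0,s)=1/s$, the existence of a quasi-cycle does not depend on the motor. With $z=\omega^2$,
$$S(0,\omega)=\frac{\mu_1(1+z)+cb}{(p-z)^2+\tau^2z}.\tag{4.4}$$
This exceeds $S_0$ exactly when $0<z<2p+\mu_1/S_0-\tau^2$. Hence there is no quasi-cycle if and only if
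$$2p+\mu_1/S_0\le\tau^2.\tag{4.5}$$

**Theorem 4.** *Fix the kinetics and $D$.*

1. *If (4.5) holds, then every motor with a stable homogeneous state satisfies*
$$S(k,\omega)<\max\{S(k,0),S_0\}\quad\text{for all }k\text{ and all }\omega\ne0.$$
*In particular, there is no stochastic wave.*
2. *If (4.5) fails, there is a reversible motor with two running states and one paused state for which the homogeneous state is stable and there is a stochastic wave.*

*Proof.* Part 2 is proved in appendix A.3. For part 1 we first record two consequences of (4.5):
$$p+b<1,\qquad \frac{1+1/p}{S_0}\le2\tau.\tag{4.6}$$
The first holds because $p+b=a+2p\le a+\tau^2<1$. By (4.2), the left side of the second is at most $p(1+p)/\mu_1$. If $\tau\ge2/3$, this is at most $1+p\le1+\tau^2/2\le2\tau$. If $\tau<2/3$, then $\mu_1\ge a>\tau/2$, and it is at most $4p/\tau\le2\tau$.

Fix $k$ and $z=\omega^2>0$, and write $N=\mu_1+d$ and $M=\max\{S(k,0),S_0\}$. Define
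$$y=b\operatorname{Re}H(k,1+i\omega),\qquad P=y-a+d,\qquad \varrho=\sqrt{(N+cy)/M}.$$
Let $y_0,P_0,\varrho_0$ be the same quantities at $\omega=0$. We must prove that $|\Delta|^2>\varrho^2$, where $\Delta=\Delta(k,i\omega)$.

Stability gives $P_0>0$, and Lemma 1 gives $0<y,y_0\le b<1$. By the definition of $M$,
$$\varrho_0\le P_0,\qquad \max\{\varrho^2,\varrho_0^2\}\le p^2+d/S_0.\tag{4.7}$$
In particular $2\varrho_0\le2p+d/(pS_0)$. Using (4.5) and (4.6), we get
$$2\varrho_0+\frac NM\le2p+\frac{\mu_1}{S_0}+\frac{(1+1/p)d}{S_0}\le(\tau+d)^2.\tag{4.8}$$
The phase bound (2.5) gives $|\operatorname{Im}\Delta|\ge|\omega|(1-y)$, so
$$|\Delta|^2\ge P^2+z(1-y)^2.\tag{4.9}$$

*Case $y<y_0$.* Put $\zeta=y_0/y-1$. By (2.6), $0<\zeta\le z$. We have the identity
$$\big(1+i\sqrt\zeta\big)\big(P+i\sqrt\zeta\,(1-y)\big)=P_0-\zeta+i\sqrt\zeta\,(\tau+d).$$
Taking squared moduli and applying (4.9) and (4.8) gives
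$$(1+\zeta)|\Delta|^2\ge(P_0-\zeta)^2+2\varrho_0\zeta+\zeta N/M.$$
The sum of the first two terms exceeds $\varrho_0^2$. This is clear if $\zeta>\varrho_0$. If $\zeta\le\varrho_0$, the sum is at least $(\varrho_0-\zeta)^2+2\varrho_0\zeta=\varrho_0^2+\zeta^2$. Therefore
$$(1+\zeta)|\Delta|^2>\varrho_0^2+\zeta N/M=(1+\zeta)\varrho^2.$$

*Case $y\ge y_0$.* Suppose that $|\Delta|\le\varrho$. Then $P\le\varrho$, and so $d\le\varrho-p+b-y$. By (4.7) and (4.2),
$$\varrho^2\le p^2+pd\le p\varrho+p(b-y).$$
If $\varrho>p$, this gives $\varrho-p\le b-y$. The same inequality is trivial if $\varrho\le p$. Hence, by (4.6),
$$\varrho_0\le\varrho\le p+b-y<1-y.$$
Since $P\ge P_0\ge\varrho_0$, inequality (4.9) yields $|\Delta|^2>(1+z)\varrho_0^2$. But (2.6) gives $y\le(1+z)y_0$, so $(1+z)\varrho_0^2\ge\varrho^2$. This is a contradiction. ∎

We now restore $\mu_2$ to express the result in terms of turnover rates.

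**Corollary.** *If $\mu_2\ge4\mu_1$, then for every motor with a stable homogeneous state, every global maximum of $S$ lies at $\omega=0$. If $\mu_1<\mu_2<4\mu_1$, $\beta_1=\beta_2=0$ and $\rho_1$ is sufficiently large, then some pausing motor produces a stochastic wave.*

*Proof.* Take $\mu_2=1$. If $\mu_1\le1/4$, then (2.3) and (4.2) give
$$2p+\mu_1/S_0\le2p+p^2\le9/16\le\tau^2.$$
Without basal production, (4.5) reads $2\mu_1+\mu_1^2/(1+2c)\le(1-\mu_1)^2$. For $\mu_1>1/4$ this fails once $c=\mu_1^2/(2\rho_1)$ is small. ∎

For the diffusing species and the turnover rates of [9], this proves the numerical observation that the spectrum peaks at zero frequency. Our last result, proved in appendix A.4, shows that the constant four is sharp even for the original two-state motor. It also shows that pausing can make the wave peak arbitrarily dominant.

**Proposition.** *Consider the model on the line, with $\beta_1=\beta_2=0$, $\mu_2=1$ and $D$ fixed.*

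1. *Fix $\alpha\ge3$. For every $\mu_1>1/4$ sufficiently close to $1/4$, there are $v$ and $\rho_1$ for which the two-state motor produces a stochastic wave.*
2. *Fix $\rho_1$. As $\mu_1\uparrow1$, there are pausing motors with a stable homogeneous state for which the ratio of $\max S$ to its maximum over the axes is at least $C/(1-\mu_1)$, with $C>0$ independent of $\mu_1$.*

## 5 Discussion

We have determined how far the linear theory of the hybrid transport model depends on the choice of an unbiased motor. The absence of wave instabilities does not depend on it, and neither does the range needed for stochastic Turing patterns. The deterministic threshold and the presence of stochastic waves do depend on it, within the sharp limits of Theorems 2 and 4.

Kim and Bressloff [9] suggested that pausing could move the *C. elegans* system into the regime where only stochastic patterns occur, by reducing the mean square displacement. Theorems 2 and 3 add a second effect in the continuum model. At fixed range, reversible pausing leaves the stochastic threshold unchanged and cannot lower the deterministic one. By (A.2) below, long enough pauses can remove the deterministic instability at every motor speed.

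Several restrictions remain. The analysis is linear, and the stochastic results concern the activator spectrum. Lemma 1 uses unbiased transport, production in the stationary distribution, and state-independent degradation. The motors that approach $R_{\min}$ use many states and high speeds, and we do not know the best threshold for a prescribed number of states. Finally, we have bounded the height of the wave peak but not its width in $k$, which governs spatial coherence.

## A Constructions and estimates for particular classes of motors

### A.1 Shuttles

We prove part 2 of Lemma 2. Let $\varphi\not\equiv0$ be smooth, with $\varphi(x+\frac12)=-\varphi(x)$. Let $m$ be even and $\gamma>0$. Take states $j\in\mathbb Z/m\mathbb Z$, transitions $j\to j+1$ at rate $m\gamma$, velocities $v_j=\gamma\varphi'(j/m)$, and $D_j=0$. The stationary distribution is uniform. The shift $j\mapsto j+m/2$ preserves the chain and reverses the velocities, so the motor is unbiased.

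Realize the state as $J_t=\lfloor mU\rfloor+\mathcal N(m\gamma t)$ modulo $m$. Here $U$ is uniform on $[0,1)$ and $\mathcal N$ is an independent unit-rate Poisson process. Then
$$\|J_t/m-U-\gamma t\|_{L^2}\le1/m+\sqrt{\gamma t/m}.$$
Since $\varphi'$ is Lipschitz, $X_T\to\varphi(U+\gamma T)-\varphi(U)$ in $L^2$ as $m\to\infty$.

Next let $\gamma\to\infty$. Then $\gamma T$ modulo one converges in law to the uniform distribution. The displacement therefore converges in law, boundedly, to $\varphi(U')-\varphi(U)$, where $U'$ is an independent copy of $U$.

Finally let $\varphi$ tend in $L^2(0,1)$ to the square wave with values $\pm1$. The limit is $Y'-Y$, where $Y,Y'$ are independent symmetric signs. It satisfies $\frac12\mathbb E(Y'-Y)^2=1$ and $\mathbb E\cos(y(Y'-Y))=\cos^2y$.

Each limit holds in law together with second moments. A diagonal sequence of motors thus satisfies $\mathbb E\cos(yX_T/\ell)\to\cos^2y$. This expectation is unchanged when all velocities are multiplied by a constant, so $\ell$ can be given any prescribed value. Taking $y=k\ell$ completes the proof. ∎

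### A.2 Reversible motors

We prove part 3 of Lemma 2. Work in $L^2(\pi)$, where $Q$ is self-adjoint and nonpositive. Put $\mathbf v=(v_j)$, $V=\operatorname{diag}(v_j)$ and $\bar D=\sum_j\pi_jD_j$. From
$$\mathbb EX_t^2=2\bar Dt+2\int_0^t(t-t')\langle\mathbf v,e^{t'Q}\mathbf v\rangle\,dt'$$
we obtain $\ell^2=\bar D+\langle\mathbf v,(I-Q)^{-1}\mathbf v\rangle$.

Let $K=I-Q+k^2\operatorname{diag}(D_j)$, so that $K\ge I-Q>0$. Then $\theta=\langle\mathbf 1,(K+ikV)^{-1}\mathbf 1\rangle$. Since $\theta$ is real, separating real and imaginary parts gives
$$\theta=\big\langle\mathbf 1,(K+k^2VK^{-1}V)^{-1}\mathbf 1\big\rangle.$$
By the Cauchy–Schwarz inequality,
$$\frac1\theta\le\big\langle\mathbf 1,(K+k^2VK^{-1}V)\mathbf 1\big\rangle=1+k^2\bar D+k^2\langle\mathbf v,K^{-1}\mathbf v\rangle\le1+k^2\ell^2.\qquad∎$$

### A.3 Pausing motors

We prove part 2 of Theorem 4. Take an immobile state $0$ and running states $\pm$. On the line the running states have velocities $\pm v$, and on the lattice they hop in one direction at rate $v$. For $w\in(0,1)$ and $\gamma>0$, let $\pm\to0$ occur at rate $\gamma w$, and let each of $0\to\pm$ occur at rate $\gamma(1-w)/2$. This motor is unbiased and reversible, with $\pi_0=w$.

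The probability of a switch before time $t$ is at most $\gamma t$. Hence, for $\operatorname{Re}s=1$ and all $k$ and $v$,
$$\Big|H(k,s)-\frac ws-\frac{1-w}2\sum_\pm\frac1{s+\psi_\pm}\Big|\le2\gamma.\tag{A.1}$$
The sum is positive at $s=1$, so
$$\theta(k)\ge w-2\gamma.\tag{A.2}$$

Take $k=v^{-1/2}$, and let $v\to\infty$ and $\gamma\to0$. Then $d\to0$ and $|\psi_\pm|\to\infty$. For $z=\omega^2>0$ it follows that
$$S(k,\omega)\to F_w(z):=\frac{\mu_1(1+z)+cbw}{(bw-a-z)^2+\tau^2z}=\frac{\mu_1+cy}{(y-a)^2+(bw/y-1)(1-y)^2},\tag{A.3}$$
where $y=bw/(1+z)$. Note that $F_1(\omega^2)=S(0,\omega)$.

Suppose that (4.5) fails. Then $F_1$ attains a maximum $M_1>S_0$ at some $z_1>0$, corresponding to $y_1\in(0,b)$. We have $y_1\ne1$. Indeed, at $y=1$ the $y$-derivative of the last expression in (A.3) equals that of $(\mu_1+cy)/(y-a)^2$, which is negative.

At fixed $y=y_1$, that expression is therefore strictly decreasing in $w$. Thus
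$$F_w(bw/y_1-1)>M_1\qquad\text{whenever }y_1/b<w<1.\tag{A.4}$$

It remains to control the axis $\omega=0$. Put $\delta=b(1-w+2\gamma)$. If $\delta<p$, then (A.2) gives
$$\Delta(k,0)\ge p+d-\delta\ge(1-\delta/p)(p+d)>0.$$
So the homogeneous state is stable, and by (4.2),
$$S(k,0)\le(1-\delta/p)^{-2}\,\frac{\mu_1+cb+d}{(p+d)^2}\le(1-\delta/p)^{-2}S_0.$$

Fix $w\in(y_1/b,1)$ so close to one that, for all small $\gamma$, we have $\delta<p$ and the last bound is less than $M_1$. The maximum of $S$ over the axes is then $M_1$, for every $v$. By (A.3) and (A.4), $S$ exceeds $M_1$ off the axes when $\gamma$ is small and $v$ is large. ∎

### A.4 Proof of the proposition

*Part 1.* First set $c=0$ in (4.1). Let $\epsilon=1/(1+2\alpha)\le1/7$, $z=\omega^2$ and $q=k^2\ell^2$. Recall that $a=\mu_1$, and note that $R$ can be adjusted through $v$. For $R$ near $1/4$ the homogeneous state is stable, because $R<R_{\rm diff}$. By (2.4),
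$$\Phi(z,q):=\frac1{aS}=\frac1{1+q/R}\left|\frac{i\omega}a-1+\frac qR+\frac2{1+i\omega+q/(1+i\epsilon\omega)}\right|^2.$$
This is a rational function of $(z,q,a,R)$, smooth near $(0,0,\frac14,\frac14)$. On the axes,
$$\Phi(z,0)=1+\frac{(1-4a)z+z^2}{a^2(1+z)},\qquad \Phi(0,q)=\frac{\big(q/R-1+2/(1+q)\big)^2}{1+q/R}.$$
Hence
$$\nabla\Phi(0,0)=\big((1-4a)/a^2,\ 1/R-4\big).\tag{A.5}$$

At $a=R=1/4$, the expression inside the modulus is
$$\big[1+2i\omega-2z+O(\omega^3)\big]+2q\big[1+i(2+\epsilon)\omega+(3+2\epsilon+\epsilon^2)z+O(\omega^3)\big]+O(q^2).$$
This determines the mixed term in the Taylor expansion, and the formulas on the axes determine the others:
$$\Phi=1+16z^2+\chi zq+8q^2+O\big((|z|+|q|)^3\big),\qquad \chi=20+16\epsilon+4\epsilon^2.$$
Since $\chi<22.4$, we have $\chi^2<512$, and the Hessian is positive definite.

At these parameters, $\Phi(0,q)\ge(1+2q)^2/(1+4q)>1$ for $q>0$. Condition (4.5) holds with equality, so part 1 of Theorem 4 shows that the origin is the unique minimizer of $\Phi$ on the quadrant $z,q\ge0$. Also $\Phi\to\infty$ at infinity in the quadrant, uniformly for nearby parameters. For such parameters, all minimizers therefore lie in a small fixed disc on which $\Phi$ is strictly convex.

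For small $\delta>0$, choose $a$ and $R$ near $1/4$ so that (A.5) equals $-\delta(32+\chi,\ 16+\chi)$. Every $a$ slightly above $1/4$ arises in this way. By the implicit function theorem, $\Phi$ has a critical point at $(\delta,\delta)+O(\delta^2)$. This point lies off both axes and is the unique global minimizer.

Finally, $S$ depends continuously on $c$ in the uniform norm. The strict gap between its maximum and its maximum over the axes thus persists for small $c>0$, that is, for large $\rho_1$.

*Part 2.* Here $a=p=1-\tau$ and $b=2a$, while $c$ stays bounded as $\tau\to0$. Use the motor of appendix A.3 with $w=1/b$ and $2b\gamma\le\tau/2$. By (A.2), $\Delta(k,0)\ge\tau/2+d$. The homogeneous state is therefore stable, and $S(k,0)=O(\tau^{-2})$ uniformly in $k$ and $v$.

The denominator of (4.4) is at least $\tau^2[(a-z)^2+z]$, so $S(0,\omega)=O(\tau^{-2})$ uniformly in $\omega$. On the other hand, $F_w(\tau)>\mu_1/\tau^3$. Taking $\gamma$ small and $v$ large in (A.3) completes the proof. ∎

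## References

1. A. M. Turing, The chemical basis of morphogenesis. *Phil. Trans. R. Soc. B* 237 (1952) 37–72.
2. A. Gierer and H. Meinhardt, A theory of biological pattern formation. *Kybernetik* 12 (1972) 30–39.
3. P. A. Haas and R. E. Goldstein, Turing's diffusive threshold in random reaction-diffusion systems. *Phys. Rev. Lett.* 126 (2021) 238101.
4. A. J. McKane and T. J. Newman, Predator-prey cycles from resonant amplification of demographic stochasticity. *Phys. Rev. Lett.* 94 (2005) 218102.
5. T. Butler and N. Goldenfeld, Robust ecological pattern formation induced by demographic noise. *Phys. Rev. E* 80 (2009) 030902.
6. T. Biancalani, D. Fanelli and F. Di Patti, Stochastic Turing patterns in the Brusselator model. *Phys. Rev. E* 81 (2010) 046215.
7. T. Biancalani, T. Galla and A. J. McKane, Stochastic waves in a Brusselator model with nonlocal interaction. arXiv:1104.0567 (2011).
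8. H. A. Brooks and P. C. Bressloff, A mechanism for Turing pattern formation with active and passive transport. *SIAM J. Appl. Dyn. Syst.* 15 (2016) 1823–1843.
9. H. Kim and P. C. Bressloff, Stochastic Turing pattern formation in a model with active and passive transport. arXiv:2009.06076 (2020).
10. F. J. Hoerndli et al., Kinesin-1 regulates synaptic strength by mediating the delivery, removal, and redistribution of AMPA receptors. *Neuron* 80 (2013) 1421–1437.
11. T. Hillen, A Turing model with correlated random walk. *J. Math. Biol.* 35 (1996) 49–72.
12. W. Horsthemke, Spatial instabilities in reaction random walks with direction-independent kinetics. *Phys. Rev. E* 60 (1999) 2651.
13. J. S. Ritchie, A. L. Krause and R. A. Van Gorder, Turing and wave instabilities in hyperbolic reaction-diffusion systems. arXiv:2204.13820 (2022).
14. R. Torabi and J. Davidsen, Pattern formation in reaction-diffusion systems in the presence of short-term memory. arXiv:1907.05304 (2019).
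15. J. W. Baron and T. Galla, Stochastic fluctuations and quasi-pattern formation in reaction-diffusion systems with anomalous transport. arXiv:1812.03549 (2018).
16. L. Van Hove, Correlations in space and time and Born approximation scattering in systems of interacting particles. *Phys. Rev.* 95 (1954) 249–262.
17. O. Brune, Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency. *J. Math. and Phys.* 10 (1931) 191–236.
18. L. Mandelstam and I. Tamm, The uncertainty relation between energy and time in non-relativistic quantum mechanics. *J. Phys. (USSR)* 9 (1945) 249–254.
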